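\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\poly}{\mathrm{poly}}

\title{No Loss Function Can Replace Minimax Optimization in Offline Reinforcement Learning with General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning (RL) is statistically tractable under realizability and single-policy concentrability, by means of minimax optimization. For goal-conditioned RL, Zhu and Zhang (2023) replaced the minimax step by two minimizations, provided that the dynamics are deterministic or can be modeled. We prove that without this proviso no choice of losses can do so. Consider a learner that accesses a function class $\cF$ by exactly minimizing arbitrary data-dependent losses. To reach constant suboptimality at effective horizon $H$, it needs either $\exp(\Omega(\sqrt H))$ samples or $\Omega(\min\{\log|\cF|,\sqrt H\})$ minimizations. This holds even if every policy has concentrability at most $4$ and the class contains an exact state abstraction, which makes the optimal values, policies and density ratios all realizable, with or without regularization. One minimax problem solves the same instances with $\poly(H)$ samples. Versions of the lower bound hold for parallel minimizations and for trajectory data. Its dependence on the class is tight, as we show that $O(\log|\cF|)$ minimizations suffice under realizability and single-policy concentrability. In deterministic dynamics one minimization suffices, and it attains the rate $\tilde O(1/\sqrt N)$ with $N$ samples.
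\end{abstract}

\section{Introduction}

Offline RL learns a policy from a fixed dataset, and its goal-conditioned version (GCRL) learns to reach many goals from one dataset. A useful guarantee should ask little of the function class and of the data. \citet{zhan} showed that it is enough to realize a regularized optimal value function and density ratio, and to cover the corresponding policy. Their algorithm solves a minimax problem.

In practice one would rather minimize a loss. A loss assigns a number to each candidate on its own, so it can be trained by standard methods and evaluated on held-out data. The obvious choice, the squared temporal-difference error, is biased when transitions are random. This is the double-sampling problem \citep{baird}. \citet{zhu} asked whether offline GCRL can be provably efficient without a minimax formulation. Their VP-learning algorithm fits a value function and then a policy, and has suboptimality $\tilde O(N^{-1/12})$. In stochastic dynamics, however, it needs a class that contains the true transition kernel, which is far more than realizability of a few real-valued functions.

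The failure of one loss leaves room for others. One could change the regularizer, learn auxiliary functions or a latent model, or train in several stages. We therefore study the following question:
\begin{quote}
\emph{Under realizability and concentrability, how many loss minimizations does offline RL require, if any losses at all may be used?}
\end{quote}

Our main result (Theorem~\ref{thm:main}) is that in stochastic dynamics no constant number is enough. With polynomially many samples, a learner needs $\Omega(\min\{\log|\cF|,\sqrt H\})$ minimizations. Running polynomially many of them in parallel saves only a logarithmic factor in the number of rounds. The losses need not be empirical averages, continuous or computable, and they are minimized exactly. In particular, offline RL has no general-purpose validation loss. With trajectory data the bound holds with $H^{1/3}$ in place of $\sqrt H$, at accuracy of order $1/H$ (Theorem~\ref{thm:traj}).

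Two upper bounds locate the difficulty. In stochastic dynamics, one minimax problem suffices, and so do $O(\min\{\log|\cF|,\poly(H)\})$ minimizations (Theorem~\ref{thm:stoch}). Hence the number of minimizations required is exactly of order $\log|\cF|$ when $\log|\cF|\lesssim\sqrt H$. In deterministic dynamics, one minimization attains the $\tilde O(1/\sqrt N)$ rate that \citet{zhu} ask for in their conclusion (Theorem~\ref{thm:det}).

\subsection{Related Work}

\paragraph{Double sampling and model selection.} The Bellman error of a single candidate cannot in general be estimated from data \citep[Section 11.6]{sutton}. The known remedies include an inner maximization \citep{antos} and pairwise tournaments \citep{xie,zhangjiang}. \citet{xie} identify the comparison of pairs as the key to their algorithm. The earlier negative results concern particular objectives. To our knowledge, Theorem~\ref{thm:main} is the first to exclude all objectives on instances that a minimax method solves.

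\paragraph{Offline RL with single-policy concentrability.} \citet{zhan} obtain the rate $N^{-1/6}$ under realizability, and \citet{rashidinejad} obtain $N^{-1/2}$ with completeness-type conditions. \citet{uehara} and \citet{liu} analyze soft $Q$-functions with an auxiliary class. The latter use a second-order performance bound to get $N^{-1/2}$ for the regularized objective. Our upper bounds combine the Lagrangian of \citet{zhan} with soft $Q$-functions. Our deterministic loss is related to those of \citet{nachum} and \citet{garg}.

\paragraph{Information-theoretic lower bounds.} \citet{foster}, \citet{jia} and \citet{liu} construct offline problems with realizable value functions that no algorithm solves with few samples. Our instances are statistically easy, so they need a different argument. We borrow two devices from this literature: hiding latent states among many randomly labeled observations, and resampling the state to make trajectories no more informative than transitions \citep{jia}.

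\paragraph{Oracle lower bounds.} \citet{hazankoren} show limits of optimization oracles in online learning and games. \citet{golowich} and \citet{rohatgi} separate online exploration from particular regression oracles, using cryptographic constructions. Our instances involve no exploration, the bound is unconditional, and the oracle accepts every loss.

\section{Preliminaries}

\paragraph{Basic notations.} We write $x\lesssim y$ if $x\le cy$ for an absolute constant $c$, and $x_+=\max\{x,0\}$. An average over the dataset is denoted $\hat\E$.

\paragraph{Markov decision process.} An MDP has a Borel state space $\mathcal S$, a finite action space $\mathcal A$, a kernel $P$, a reward $r:\mathcal S\to[0,1]$, an initial law $\rho$ and a discount factor $\gamma$. Put $H=1/(1-\gamma)$. A policy $\pi$ has normalized discounted occupancy $d^\pi$ and value $J(\pi)=\E_{d^\pi}[r]\in[0,1]$. We fix an optimal policy $\pi^*$. The unnormalized value functions are $V^\pi,Q^\pi,V^*,Q^*$. A commanded goal is a coordinate of the state that never changes, so our upper bounds apply to GCRL. The lower bounds need only one goal.

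\paragraph{Offline data.} Let $\mu$ be the occupancy of a behavior policy. As in \citet{zhu}, the dataset $\cD$ consists of $N$ independent tuples $(s,a,r(s),s')$ with $(s,a)\sim\mu$ and $s'\sim P(\cdot|s,a)$, and $N$ independent states $s_0\sim\rho$. The density ratio of $\pi$ is $w^\pi=d^\pi/\mu$.

\paragraph{Learning by loss minimization.} A class $\cF$ is a finite collection of functions. Each has a distinct name, which is a finite string such as its parameter vector.

\begin{definition}[$(T,K,m)$-learner]
A $(T,K,m)$-learner is a randomized algorithm that sees $\cD$ and accesses $\cF$ only as follows. In each of $T$ rounds it submits $K$ losses. A loss is any measurable real-valued function of an $m$-tuple of named functions, and may depend on $\cD$, the learner's coins and the answers from earlier rounds. For each loss the learner receives, in full, an exact minimizer over $\cF^m$. Ties are broken lexicographically by name. The learner then outputs an arbitrary policy.
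\end{definition}

Bellman residual minimization and selection by a validation loss are $(1,1,1)$-learners. VP-learning without its model is a $(2,1,1)$-learner, and fitted $Q$-iteration with $T$ target updates is a $(T,1,1)$-learner. The parameter $m$ allows joint training of several functions, and $K$ allows ensembles. The rule $\arg\min_{\theta\in\cF}\max_{\theta'\in\cF}$ is not a single query, because the score it gives to $\theta$ depends on the rest of the class.

\section{Algorithms}

We first give the algorithms against which the lower bound will be measured. Fix a known reference policy $\pi_0$ and parameters $\tau\in(0,1]$ and $C\ge1$. Put $\alpha=\tau/C$ and consider
\begin{equation}\label{eq:program}
\max_\pi\quad J(\pi)-\tau\,\E_{d^\pi}\KL\big(\pi(\cdot|s)\,\|\,\pi_0(\cdot|s)\big)-\frac\alpha2\E_\mu[(w^\pi)^2].
\end{equation}
Without the middle term this is the $\chi^2$-regularized program of \citet{zhu}, up to a constant. For a bounded function $Q$ on $\mathcal S\times\mathcal A$, define
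\begin{gather*}
V_Q(s)=\tau\log\sum_a\pi_0(a|s)e^{Q(s,a)/\tau},\qquad \pi_Q(a|s)=\pi_0(a|s)e^{(Q(s,a)-V_Q(s))/\tau},\\
e_Q(s,a,s')=r(s)+\gamma V_Q(s')-Q(s,a).
\end{gather*}
The optimality conditions of \eqref{eq:program} are
\begin{equation}\label{eq:kkt}
\pi^\circ=\pi_{Q^\circ},\qquad w^\circ=w^{\pi^\circ},\qquad \E[e_{Q^\circ}\mid s,a]=\alpha w^\circ(s,a)\quad\mu\text{-a.s.}
\end{equation}

\begin{assumption}[Single-policy concentrability]\label{a:cov}
The conditions \eqref{eq:kkt} have a solution with $|Q^\circ|\le H$ and $w^\circ\le C$. Moreover $d^{\pi^*}\ll\mu$.
\end{assumption}

\begin{assumption}[Realizability]\label{a:real}
The members of $\cF$ are pairs $\theta=(Q,w)$ with $|Q|\le H$ and $0\le w\le C$, and $\theta^\circ=(Q^\circ,w^\circ)\in\cF$.
\end{assumption}

Let $\Lambda=1+\E_{d^{\pi^*}}\KL(\pi^*\|\pi_0)$. For uniform $\pi_0$ we have $\Lambda\le1+\log|\mathcal A|$. If $\pi_0$ is the behavior policy and $w^{\pi^*}\le C$, the chain rule gives $\Lambda\le1+\log C$. Given a failure probability $\delta\in(0,1)$, put
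\[
\iota=\log(16|\cF|/\delta),\qquad \varepsilon=c_0CH\sqrt{\iota/N},
\]
where $c_0$ is a large absolute constant.

\subsection{One Minimization in Deterministic Dynamics}

Let $h(e)=\max_{|w|\le2C}(we-\alpha w^2/2)$. This Huber loss equals $e^2/(2\alpha)$ on $[-2\tau,2\tau]$ and is $2C$-Lipschitz. Algorithm~\ref{alg:det} ignores the component $w$, so it needs only $Q^\circ$ to be realizable.

\begin{algorithm}[h]
\caption{Soft residual minimization}\label{alg:det}
\begin{algorithmic}[1]
\STATE Find $\hat Q$ minimizing $(1-\gamma)\hat\E[V_Q(s_0)]+\hat\E[h(e_Q)]$ over $\cF$.
\STATE \textbf{Output:} $\hat\pi=\pi_{\hat Q}$.
\end{algorithmic}
\end{algorithm}

\subsection{Logarithmically Many Minimizations in Stochastic Dynamics}

In stochastic dynamics we compare candidates. For $\theta=(Q,w)$ and $\theta'=(Q',w')$, let
\begin{align*}
\hat c(\theta)&=(1-\gamma)\hat\E[V_Q(s_0)]+\tfrac\alpha2\hat\E[w^2],\\
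\hat g(\theta,\theta')&=\hat\E[w\,e_{Q'}-w'e_Q]+\hat c(\theta')-\hat c(\theta),\\
\hat D(\theta,\theta')&=\hat\E\,\big\|w(s,a)\pi_Q(\cdot|s)-w'(s,a)\pi_{Q'}(\cdot|s)\big\|_1.
\end{align*}
The function $\hat g$ is antisymmetric and $\hat D$ is a pseudometric. Put $\varrho=3\sqrt{\varepsilon/\alpha}+\varepsilon$. We say that $\theta$ \emph{eliminates} $\theta'$ if $\hat D(\theta,\theta')>\varrho$ and $\hat g(\theta,\theta')\ge0$. A candidate \emph{survives} if no candidate returned so far eliminates it. A pair is \emph{live} if both members survive and their distance exceeds $2\varrho$. Algorithm~\ref{alg:stoch} is a random-pivot method, in the spirit of \citet{clarkson}.

\begin{algorithm}[h]
\caption{Random-pair elimination}\label{alg:stoch}
\begin{algorithmic}[1]
\FOR{$\lceil\log_2(2|\cF|^2/\delta)\rceil$ rounds}
\STATE Assign a fresh uniform number in $[0,1]$ to each pair of names.
\STATE Minimize over $\cF^2$ the loss equal to this number on live pairs and to $2$ on other pairs.
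\ENDFOR
\STATE With one more minimization, obtain a survivor $(\hat Q,\hat w)$.
\STATE \textbf{Output:} $\hat\pi=\pi_{\hat Q}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}

We analyze the algorithms in Sections~\ref{sec:det} and~\ref{sec:stoch}, and then state the main theorem in Section~\ref{sec:main}.

\subsection{Analysis in Deterministic Dynamics}\label{sec:det}

Write $\KL^\circ(\pi)=\E_{d^{\pi^\circ}}\KL(\pi^\circ\|\pi)$. The next lemma holds in every MDP. It bounds suboptimality by this divergence itself, with no square root. Bounds of this kind appear in imitation learning \citep{fosterbc} and in \citet{liu}.

\begin{lemma}[From divergence to suboptimality]\label{lem:subopt}
Under Assumption~\ref{a:cov}, $J(\pi^*)-J(\pi^\circ)\le\tau\Lambda$, and every policy $\pi$ satisfies $J(\pi^*)-J(\pi)\le2\tau\Lambda+4H\,\KL^\circ(\pi)$.
\end{lemma}

\begin{theorem}[One minimization]\label{thm:det}
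Suppose that $P$ is deterministic. Under Assumptions~\ref{a:cov} and~\ref{a:real}, with probability at least $1-\delta$, Algorithm~\ref{alg:det} satisfies
\[
J(\pi^*)-J(\hat\pi)\lesssim\tau\Lambda+\frac{CH^2\iota}{\tau N}.
\]
For $\tau=H\sqrt{C\iota/(\Lambda N)}\le1$, the right side is of order $H\sqrt{C\Lambda\iota/N}$.
\end{theorem}

The proofs are in Appendices~\ref{app:basic} and~\ref{app:det}. As in \citet{zhan} and \citet{zhu}, the assumptions refer to the chosen regularization level. The function that must be realizable differs from theirs because of the KL term in \eqref{eq:program}.

\subsection{Analysis in Stochastic Dynamics}\label{sec:stoch}

\begin{theorem}[One minimax problem, or many minimizations]\label{thm:stoch}
Suppose that Assumptions~\ref{a:cov} and~\ref{a:real} hold and $\varepsilon\le1$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
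\item[(a)] If $(\hat Q,\hat w)\in\arg\min_{\theta\in\cF}\max_{\theta'\in\cF}\hat g(\theta',\theta)$, then $J(\pi^*)-J(\pi_{\hat Q})\lesssim\tau\Lambda+H\varepsilon/\tau$.
\item[(b)] Algorithm~\ref{alg:stoch}, an $(O(\iota),1,2)$-learner, satisfies $J(\pi^*)-J(\hat\pi)\lesssim\tau\Lambda+H\sqrt{C\varepsilon/\tau}$.
\item[(c)] For every $T\ge1$, some $(T+1,1,1)$-learner whose losses are empirical averages satisfies $J(\pi^*)-J(\hat\pi)\lesssim\tau\Lambda+\frac H\tau\big(\varepsilon+(C+H)^2T^{-1/4}\big)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:stoch}. Part (a) adapts the saddle-point argument of \citet{zhan}, and part (c) applies a standard online learning algorithm. We have not optimized these rates. What matters below is that the sample complexities are polynomial and that no transition model is used.

\subsection{Main Theorem: Few Minimizations Cannot Suffice}\label{sec:main}

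A lower bound for one choice of realizable function might be evaded by another choice. We therefore give the learner a class of state representations, one of which determines all the usual choices.

\begin{definition}[Exact abstraction]\label{def:exact}
A map $\phi$ on $\mathcal S$ is an exact abstraction if:
\begin{enumerate}
\item[(i)] the reward, the behavior policy and the law of $\phi(s')$ given $(s,a)$ depend on $s$ only through $\phi(s)$;
\item[(ii)] whenever $\pi(\cdot|s)$ depends on $s$ only through $\phi(s)$, so does $w^\pi(s,a)$.
\end{enumerate}
The induced MDP on the range of $\phi$, with its behavior policy, is the \emph{latent problem}.
\end{definition}

\begin{proposition}\label{prop:targets}
Let $\phi$ be an exact abstraction, let $\pi_0$ be uniform, and suppose that $w^\pi\le C$ for all $\pi$. Then Assumption~\ref{a:cov} holds for every $\tau\in(0,1]$. Each of the following can be taken of the form $F\circ\phi$, with $F$ determined by the latent problem: $V^*$, $Q^*$, an optimal policy and its ratio; the value function, policy and ratio of the $\chi^2$-regularized program at any positive level; and $\theta^\circ$.
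\end{proposition}

The proof is in Appendix~\ref{app:targets}. If a class $\Phi$ contains an exact abstraction, then $\{F\circ\phi:\phi\in\Phi\}$ is realizable for any of these targets, and a loss on that class is a loss on $\Phi$. The same is true if the loss also optimizes freely over $F$. A lower bound for $\Phi$ thus covers all these choices at once.

\begin{theorem}[Lower bound for arbitrary losses]\label{thm:main}
Let $k=\lfloor\sqrt H/6\rfloor$, and let $n,N$ be integers with $1\le n\le k$ and $1\le N\le e^{k/8}/64$. There is a distribution over pairs of an MDP and a class $\Phi$ with the following properties.
\begin{enumerate}
\item There are two actions and the behavior policy is uniform. The reward is the indicator of an absorbing goal state, and $w^\pi\le4$ for every policy $\pi$.
\item The class has $2^n$ members and contains an exact abstraction $\phi^*$. The latent problem is the same for all instances.
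\item Every $(T,K,m)$-learner with $mKT\le n/24$, or with $mT\log_2(32KT)\le n/6$, has
\[
\E\big[J(\pi^*)-J(\hat\pi)\big]\ge\frac1{16}.
\]
\item The minimizer over $\Phi$ of any single loss is $\phi^*$ with probability at most $(2/3)^n+2Ne^{-k/8}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The agent must guess, at time zero, the final sign of a slowly moving Gaussian process. Each candidate reads one coordinate of the state, and only one coordinate is this process. The others start independent of it and gradually merge with it. Along the way each has exactly the one-step law of the true process, and at the end each predicts the reward almost perfectly.

Equal one-step laws are not enough, since an arbitrary loss might exploit the dependence between candidates. We therefore arrange three coordinates in a Condorcet cycle. Within the pair $(i,i+1)$, indices modulo $3$, coordinate $i$ behaves as the true process and $i+1$ as its imitation. The class contains a random one of the three pairs. One-time pads hide the remaining coordinate, so the data do not reveal which pair was chosen. A loss ranks the three candidates linearly, and so it must order some pair wrongly.

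We place a cycle at every node of a ternary tree of depth $n$, and let all levels merge within the same $O(k^2)$ steps. Learning then reduces to a search for a hidden leaf. A rotation argument shows that one minimization over $m$-tuples advances this search by $O(m)$ levels on average.
\end{proof}

The complete proof is in Appendix~\ref{app:lower}. By Proposition~\ref{prop:targets}, Theorem~\ref{thm:stoch} applies to these instances with $C=4$. One minimax problem solves them to any fixed accuracy with $\poly(H)$ samples. Any fixed number of minimizations needs $\exp(\Omega(\sqrt H))$ samples, already for a class of constant size.

More generally, fix $C\ge4$, the number of actions and a small accuracy, and allow $\poly(H,\log|\cF|)$ samples. Under Assumptions~\ref{a:cov} and~\ref{a:real} and for large $H$, the least worst-case number $T^*$ of minimizations over $\cF^2$ satisfies
\[
\min\{\log|\cF|,\sqrt H\}\ \lesssim\ T^*\ \lesssim\ \min\{\log|\cF|,\poly(H)\}.
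\]
For a minimax-free method with a constant number of stages, such as VP-learning, the transition model therefore cannot be replaced by realizability of any of the targets above.

The instances of Theorem~\ref{thm:main} would be easy with complete trajectories, since one could regress the return on the initial state. A modification removes this option (Appendix~\ref{app:traj}).

\begin{theorem}[Trajectory data]\label{thm:traj}
Let $k=\lfloor H^{1/3}/4\rfloor$, $1\le n\le k$ and $1\le N\le e^{k/8}/64$. Suppose that $\cD$ consists of $N$ complete trajectories of the uniform policy. There is a distribution over two-action instances with $w^{\pi^*}\le8$, and $w^\pi\le4H$ for all $\pi$, for which parts 2 and 3 of Theorem~\ref{thm:main} hold with $1/(16H)$ in place of $1/16$.
\end{theorem}

\section{Conclusions}

Under realizability and single-policy concentrability, offline RL reduces to one loss minimization in deterministic dynamics. In stochastic dynamics, the number of minimizations must grow linearly with $\log|\cF|$, at least up to order $\sqrt H$, whatever losses are used.

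The lower bound concerns algorithms that work for general classes and access them through minimization. It does not exclude methods that exploit a special class, such as a linear one, or a model of the observed transitions. Two questions remain open: the exact power of $H$ in $T^*$ for large classes, and whether a similar bound holds under Bellman completeness.

\appendix

\section{Proofs for the Regularized Program}

The flow equations give $\E_{d^\pi}[\gamma V(s')-V(s)]=-(1-\gamma)\E_\rho V$ for bounded $V$. Since $Q=V_Q+\tau\log(\pi_Q/\pi_0)$, for every policy $\pi$, bounded $Q$ and initial law $\rho$,
\begin{equation}\label{eq:id}
(1-\gamma)\E_\rho V_Q+\E_{d^\pi}[e_Q]=J(\pi)-\tau\E_{d^\pi}\log\frac{\pi_Q}{\pi_0}.
\end{equation}
Here $\log(\pi_Q/\pi_0)$ means $(Q-V_Q)/\tau$. Take $\pi=\pi^\circ$ and subtract the same identity for $Q^\circ$. This gives
\begin{equation}\label{eq:klid}
(1-\gamma)\E_\rho[V_Q-V_{Q^\circ}]+\E_{d^{\pi^\circ}}[e_Q-e_{Q^\circ}]=\tau\KL^\circ(\pi_Q).
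\end{equation}

\subsection{Proof of Lemma~\ref{lem:subopt}}\label{app:basic}

Apply \eqref{eq:id} with $Q^\circ$ to $\pi^*$ and to $\pi^\circ$. By \eqref{eq:kkt} and $d^{\pi^*}\ll\mu$,
\[
J(\pi^*)-J(\pi^\circ)=\big(\E_{d^{\pi^*}}-\E_{d^{\pi^\circ}}\big)\Big[\tau\log\frac{\pi^\circ}{\pi_0}+\alpha w^\circ\Big]\le\tau(\Lambda-1)+\alpha C=\tau\Lambda.
\]

For the second claim, run $\pi$ and stop after each step with probability $1-\gamma$. Let $G_t=(V^*(s_t)-Q^*(s_t,a_t))/H\ge0$ on the steps that are taken, and $G_t=0$ afterwards. Put $Z=\sum_tG_t$. By the performance difference lemma, $\E^\pi Z=J(\pi^*)-J(\pi)$.

Given the history up to a step $t$ that is taken, $\sum_{t'\ge t}G_{t'}$ has mean $(V^*(s_t)-Q^\pi(s_t,a_t))/H\le1$. As $Z^2\le2\sum_tG_t\sum_{t'\ge t}G_{t'}$, we get $\E^\pi Z^2\le2\E^\pi Z$. Hence
\[
\E^\pi e^{-Z/2}\le1-\tfrac12\E^\pi Z+\tfrac18\E^\pi Z^2\le1-\tfrac14\E^\pi Z.
\]
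The KL divergence between the stopped trajectories of $\pi^\circ$ and $\pi$ is $H\KL^\circ(\pi)$. The Donsker--Varadhan inequality gives
\[
-\tfrac12\E^{\pi^\circ}Z\le H\KL^\circ(\pi)+\log\E^\pi e^{-Z/2}\le H\KL^\circ(\pi)-\tfrac14\E^\pi Z.
\]
Rearrange and use $\E^{\pi^\circ}Z\le\tau\Lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:targets}}\label{app:targets}

Take any bounded reward that depends only on $(\phi(s),a)$. By Definition~\ref{def:exact}(i), ordinary and soft value iteration from zero produce the latent iterates composed with $\phi$. So the optimal values and a greedy policy factor through $\phi$. Together with (ii), this handles the unregularized targets.

Both regularized programs maximize
\[
G(w)=\E_\mu[wr]-\tau R(w)-\tfrac\alpha2\E_\mu[w^2],\qquad R(w^\pi)=\E_{d^\pi}\KL(\pi\|\pi_0),
\]
with $\alpha>0$ and $\tau\ge0$. The ratios $w^\pi$ form a uniformly bounded, closed, convex subset of $L^2(\mu)$, described by the flow equations. On this set $R$ is convex and continuous. Thus $G$ is strongly concave and has a unique maximizer $w$.

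By (i), the image of $w\mu$ under $\phi$ satisfies the latent flow equations, so it is the occupancy of a latent policy. By (ii), that policy has ratio $\bar w=\E_\mu[w\mid\phi(s),a]$ in the original MDP. Jensen's inequality gives $G(\bar w)\ge G(w)$. Hence $w=\bar w$, and $w$ is the latent maximizer composed with $\phi$.

By first-order optimality, $w$ also maximizes $w'\mapsto\E_\mu[w'(r-\alpha w)]-\tau R(w')$. For $\tau=0$, this says that the optimal value function for the reward $r-\alpha(w-1)$ is a dual solution of the $\chi^2$ program. For $\tau>0$, let $Q^\circ$ be the soft optimal $Q$-function for the reward $r-\alpha w\in[-1,1]$. Then $|Q^\circ|\le H$ and $\E[e_{Q^\circ}|s,a]=\alpha w$. By \eqref{eq:id}, the linearized objective equals a constant minus $\tau\E_{d^\pi}\KL(\pi\|\pi_{Q^\circ})$. So $w$ is the ratio of $\pi_{Q^\circ}$, and \eqref{eq:kkt} holds. In both cases the value function factors through $\phi$ by the first paragraph. \qed

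\section{Proofs of the Upper Bounds}

\subsection{Proof for Deterministic Dynamics (Theorem~\ref{thm:det})}\label{app:det}

Fix $Q$ and put
\[
\Delta=e_Q-e_{Q^\circ},\qquad X=(1-\gamma)(V_Q-V_{Q^\circ})(s_0),\qquad W=h(e_Q)-h(e_{Q^\circ}).
\]
Then $|\Delta|\le4H$, $|X|\le2$ and $|W|\le2C|\Delta|$. The excess population loss is $\mathcal E=\E_\rho X+\E_\mu W$.

In deterministic dynamics, \eqref{eq:kkt} says that $e_{Q^\circ}=\alpha w^\circ\in[0,\tau]$ almost surely. Thus $h'(e_{Q^\circ})=w^\circ$, and $h''=1/\alpha$ within distance $\tau$ of $e_{Q^\circ}$. By convexity,
\[
W-w^\circ\Delta\ge\frac{\min\{\Delta^2,\tau|\Delta|\}}{2\alpha}\ge\frac{C\Delta^2}{8H}.
\]
Combining this with \eqref{eq:klid} yields
\begin{equation}\label{eq:excess}
\mathcal E\ge\tau\KL^\circ(\pi_Q)+\frac C{8H}\E_\mu\Delta^2.
\end{equation}
In particular $\E W^2\le32CH\mathcal E$.

To bound $\E X^2$, apply \eqref{eq:klid} with the initial law concentrated at $s_0$. It gives $X=X_1-X_2$, where $X_1\ge0$ has mean $\tau\KL^\circ(\pi_Q)$, and $X_2$ is the mean of $\Delta$ under the occupancy of $\pi^\circ$ from $s_0$. By Jensen's inequality and \eqref{eq:excess}, $\E X_2^2\le C\E_\mu\Delta^2\le8H\mathcal E$. Also
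\[
X^2=XX_1-XX_2\le2X_1+\tfrac12(X^2+X_2^2).
\]
Therefore $\E X^2\le4\E X_1+\E X_2^2\le12H\mathcal E$.

By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every $Q$ has empirical excess loss at least
\[
\mathcal E-O\big(\sqrt{CH\mathcal E\iota/N}+CH\iota/N\big).
\]
For $\hat Q$ the empirical excess is at most zero, so $\mathcal E\lesssim CH\iota/N$. Now apply \eqref{eq:excess} and Lemma~\ref{lem:subopt}. \qed

\subsection{Proof for Stochastic Dynamics (Theorem~\ref{thm:stoch})}\label{app:stoch}

Let $g$ and $D$ be the expectations of $\hat g$ and $\hat D$. By \eqref{eq:kkt} and \eqref{eq:klid},
\begin{equation}\label{eq:gap}
g(\theta^\circ,\theta)=\tau\KL^\circ(\pi_Q)+\tfrac\alpha2\E_\mu(w-w^\circ)^2.
\end{equation}
All summands in $\hat g$ and $\hat D$ are $O(CH)$. By Hoeffding's inequality, with probability at least $1-\delta/2$, both $\hat g(\theta^\circ,\theta)$ and $\hat D(\theta^\circ,\theta)$ are within $\varepsilon$ of their means for all $\theta\in\cF$. We work on this event.

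\paragraph{Part (a).} By antisymmetry and \eqref{eq:gap}, $\max_{\theta'}\hat g(\theta',\theta^\circ)\le\varepsilon$. The minimizer $\hat\theta$ therefore has $\hat g(\theta^\circ,\hat\theta)\le\varepsilon$, so $\KL^\circ(\pi_{\hat Q})\le2\varepsilon/\tau$. Apply Lemma~\ref{lem:subopt}.

\paragraph{Part (b).} Pinsker's inequality, \eqref{eq:gap} and $\alpha\le\tau$ give
\[
D(\theta^\circ,\theta)\le\E_\mu|w-w^\circ|+\E_{d^{\pi^\circ}}\|\pi_Q-\pi^\circ\|_1\le3\sqrt{g(\theta^\circ,\theta)/\alpha}.
\]
If $\hat g(\theta,\theta^\circ)\ge0$, then $g(\theta^\circ,\theta)\le\varepsilon$ and hence $\hat D(\theta^\circ,\theta)\le\varrho$. So $\theta^\circ$ always survives.

Take two live pairs, possibly equal. By the triangle inequality, a member of the second is at distance more than $\varrho$ from some member of the first. One of these two candidates eliminates the other. Thus, of any two live pairs, one would destroy the other if it were returned. A uniformly random live pair therefore destroys at least half of the live pairs in expectation.

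Each round returns a uniformly random live pair while one exists. By Markov's inequality, none remains after the loop with probability at least $1-\delta/2$. The final survivor $\hat\theta$ then has $D(\theta^\circ,\hat\theta)\le2\varrho+\varepsilon\le3\varrho$.

Pointwise, $|w^\circ-\hat w|\le\|w^\circ\pi^\circ-\hat w\hat\pi\|_1$. Hence $\E_{d^{\pi^\circ}}\|\pi^\circ-\hat\pi\|_1\le2D(\theta^\circ,\hat\theta)\le6\varrho$. The performance difference lemma gives $J(\pi^\circ)-J(\hat\pi)\le6H\varrho\lesssim H\sqrt{C\varepsilon/\tau}$. Add the first bound of Lemma~\ref{lem:subopt}.

\paragraph{Part (c).} We use the online conditional gradient algorithm \citep[Chapter 7]{hazan}. It is deterministic and makes one linear minimization per round. On a compact convex set of diameter $D_0$, with $G_0$-Lipschitz convex losses, it has regret $O(D_0G_0T^{3/4})$. Its iterates are convex combinations of an initial point and the returned minimizers.

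Define $\psi(\theta)=(u_\theta,v_\theta)$ and a linear map $S$ by
\[
u_\theta=\Big(\big(w(s_i,a_i)/\sqrt N\big)_{i\le N},\,1\Big),\quad v_\theta=\Big(\big(e_Q(s_i,a_i,s_i')/\sqrt N\big)_{i\le N},\,\hat c(\theta)\Big),\quad S(u,v)=(v,-u).
\]
Then $\hat g(\theta,\theta')=\langle\psi(\theta),S\psi(\theta')\rangle$ and $\|\psi(\theta)\|\lesssim C+H$.

Obtain an initial point by one query. Run the algorithm on the convex hull of $\psi(\cF)$, with loss $x\mapsto-\langle x,Sx_t\rangle$ at the iterate $x_t$. Each linear minimization minimizes an empirical average over $\cF$. Write the average iterate as $\E_{\theta\sim q}\psi(\theta)$. Since $\langle x_t,Sx_t\rangle=0$, the regret bound gives
\[
\E_{\theta\sim q}\,\hat g(\theta^\circ,\theta)\lesssim(C+H)^2T^{-1/4}.
\]
Output $\hat\pi=\E_{\theta\sim q}\pi_Q$. The claim follows from \eqref{eq:gap}, convexity of $\KL^\circ$ and Lemma~\ref{lem:subopt}. \qed

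\section{Proof of the Lower Bound}\label{app:lower}

\subsection{A Search Game on the Ternary Tree}

Let $Y=\mathbb Z_3^n$ be the leaves of the ternary tree of depth $n$. For distinct leaves, write $y\to y'$ if $y'_j=y_j+1$ at the first position $j$ where they differ.

Give every internal node $v$ an independent uniform label $\lambda(v)\in\mathbb Z_3$. Its child $\lambda(v)$ is \emph{genuine}, its child $\lambda(v)+1$ is \emph{fake}, and the third child is \emph{deleted}. A leaf is \emph{present} if its path uses no deleted child, and \emph{absent} otherwise. There are $2^n$ present leaves. Let $y^*$ be the leaf whose path uses only genuine children, and let $v_t$ be its ancestor at depth $t$. Note that $y^*\to y$ for every other present leaf $y$.

A \emph{query} is a strict total order on $Y^m$. Its answer is the first tuple that consists of present leaves.

\begin{lemma}[Search lower bound]\label{lem:game}
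For any deterministic strategy with $T$ rounds of $K$ queries, the probability that $y^*$ appears in some answer is at most
\[
\min\big\{2^{-\lfloor n/(6mKT)\rfloor},\ KT\,2^{-\lfloor n/(6mT)\rfloor}\big\}.
\]
For $T=K=m=1$ it is at most $(2/3)^n$.
\end{lemma}

\begin{proof}
\emph{One query.} Let $\mathcal G_t$ be the $\sigma$-field generated by $v_t$ and the labels outside the subtree rooted at $v_t$. These $\sigma$-fields increase with $t$. Given $\mathcal G_t$, the labels inside that subtree are independent and uniform.

Condition on $\mathcal G_{t_0}$ and fix a query. For $t\ge t_0$, let $R_t$ be the event that the answer has a leaf in the subtree of $v_t$, and let $p_t$ be its probability. For $t<n$, let $F_t\subseteq R_t$ be the event that the answer has a leaf in the subtree of the fake child of $v_t$. We claim that
\begin{equation}\label{eq:third}
\Pr(F_t)\ge p_t/3.
\end{equation}

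The node $v_t$ is determined by labels of smaller depth. Fix all labels except $\lambda(v_t)$, and let $A_i$ be the answer when $\lambda(v_t)=i$. Suppose that $F_t$ fails for all three values of $i$. Then $A_i$ uses no child of $v_t$ other than $i$. It is therefore still present when the label is $i-1$, so $A_{i-1}$ precedes or equals $A_i$. Going around the cycle gives $A_0=A_1=A_2$. This common answer uses no child of $v_t$, so $R_t$ fails for all three values. Thus, if $R_t$ holds for some value of the label, then $F_t$ holds for some value. This proves \eqref{eq:third}.

If $m=1$, then $R_{t+1}=R_t\setminus F_t$, which gives the bound $(2/3)^n$. In general, each of the $m$ leaves departs from the path to $y^*$ at most once. Hence $\sum_{j=t}^{n-1}\mathbf 1_{F_j}\le m\mathbf 1_{R_t}$, and \eqref{eq:third} gives $\sum_{j=t}^{n-1}p_j\le3mp_t$. As $p_j$ is nonincreasing, $p_{t+6m}\le p_t/2$ whenever $t+6m\le n$. Therefore
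\begin{equation}\label{eq:decay}
\Pr(R_{t_0+d}\mid\mathcal G_{t_0})\le2^{-\lfloor d/(6m)\rfloor}\qquad(t_0+d\le n).
\end{equation}

\emph{First bound.} List the $KT$ queries in sequence. View an element of $Y^{mKT}$ as $KT$ blocks. Compare two elements at the first block where they differ, using the query that the strategy would make after receiving their common earlier blocks as answers. (For an impossible history, use any order.) The first present tuple in this order is the actual sequence of answers. Apply \eqref{eq:decay} with $t_0=0$, $d=n$ and $mKT$ in place of $m$.

\emph{Second bound.} Let $d=\lfloor n/T\rfloor$. We may assume $d\ge1$. Define a restricted run in which the queries of round $i$ are answered using only present leaves outside the subtree of $v_{id}$. Its queries in round $i$ are $\mathcal G_{(i-1)d}$-measurable. By \eqref{eq:decay}, the unrestricted answer to each of them enters the subtree of $v_{id}$ with probability at most $2^{-\lfloor d/(6m)\rfloor}$. If none of these $KT$ events occurs, the actual run equals the restricted run, and $y^*$ never appears.
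\end{proof}

\subsection{Gaussian Condorcet Cycles}

Put $L=16k^2$, $p=1/(8k)$ and $\beta=\sqrt{1-2p^2}$. Then $Lp=2k$ and $\beta^{2L}=(1-\frac1{2L})^L\ge\frac12$.

\begin{lemma}\label{lem:gauss}
There are nonsingular correlation matrices $\Gamma_0,\dots,\Gamma_L$ indexed by $Y$, with $\Gamma_0=I$ and all entries of $\Gamma_L$ at least $1-e^{-k/4}$, such that the following holds. For each $\ell<L$ there is a centered Gaussian law $\mathcal N_\ell$ of a pair $(x,x')\in\mathbb R^Y\times\mathbb R^Y$, with marginal covariances $\Gamma_\ell$ and $\Gamma_{\ell+1}$, for which
\begin{equation}\label{eq:cross}
\E[x_yx'_{y'}]=\beta\,\E[x'_yx'_{y'}],\qquad \E[x_{y'}x'_y]=\beta\,\E[x_yx_{y'}]\qquad\text{whenever }y\to y'\text{ or }y=y'.
\end{equation}
None of these objects depends on $\lambda$.
\end{lemma}

\begin{proof}
\emph{One cycle.} Let $(g_i)_{i\in\mathbb Z_3}$ be independent standard normals, and put
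\[
g_i'=\beta(g_i+pg_{i-1})+\eta_i.
\]
Here $\eta$ is an independent centered Gaussian vector with variances $p^2+2p^4$ and pairwise covariances $2p^3$. It exists because $p^2+2p^4\ge2p^3\ge0$. Direct calculation gives
\[
\E[(g_i')^2]=1,\quad\E[g_i'g_{i+1}']=p,\quad\E[g_ig_i']=\beta,\quad\E[g_ig_{i+1}']=\beta p,\quad\E[g_{i+1}g_i']=0.
\]

\emph{One level.} Let $E_j(y,y')$ be the indicator that $y$ and $y'$ have the same ancestor at depth $j$. For $1\le j\le n$, place an independent copy of the cycle on the children of each node of depth $j-1$. Let each leaf copy the pair $(g_i,g_i')$ of its ancestor at depth $j$. The resulting pair $(x,x')$ has a covariance matrix $\Sigma^{(j)}$ with marginals $E_j$ and $(1-p)E_j+pE_{j-1}$.

This matrix satisfies \eqref{eq:cross}. If $y$ and $y'$ agree in the first $j$ positions, both identities read $\beta=\beta$. If they first differ at position $j$, the identities read $\beta p=\beta p$ and $0=0$. If they differ earlier, all terms vanish. For $j=0$, let all leaves copy one pair of standard normals with correlation $\beta$. Then $\Sigma^{(0)}$ has both marginals $E_0$ and also satisfies \eqref{eq:cross}.

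\emph{All levels.} Let $B_\ell$ be binomial with parameters $(\ell,p)$, and put $j_\ell=(n-B_\ell)_+$. Define $\Gamma_\ell=\E[E_{j_\ell}]$. Let $\mathcal N_\ell$ be the centered Gaussian law with covariance $\E[\Sigma^{(j_\ell)}]$, which is positive semidefinite. Its marginal covariances are $\Gamma_\ell$ and $\Gamma_{\ell+1}$. It satisfies \eqref{eq:cross} because those conditions are linear in the covariance.

Since $E_n=I$, we have $\Gamma_0=I$ and $\Gamma_\ell\succeq(1-p)^\ell I$. Since $E_0$ has all entries one, every entry of $\Gamma_L$ is at least $\Pr(B_L\ge n)$. As $\E B_L=2k$ and $n\le k$, the Chernoff bound gives $\Pr(B_L<n)\le e^{-k/4}$.
\end{proof}

We also use Sheppard's formula. Two jointly Gaussian standard normals with correlation $c$ have different signs with probability
\begin{equation}\label{eq:sheppard}
\arccos(c)/\pi\le\sqrt{(1-c)/2}.
\end{equation}

\subsection{The Instances}

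Put $\zeta=Ne^{-k/8}\le1/64$. An instance is specified by the labels $\lambda$ and by \emph{keys} $\kappa_y(\nu)$, for $y\in Y$ and $\nu\in\{1,\dots,M\}$. The keys are independent, uniform on $[0,1)$, and independent of $\lambda$. The integer $M$ is chosen below.

\paragraph{Hidden dynamics.} The actions are $\pm1$. The process passes through layers $\ell=0,\dots,L$ at times $0,\dots,L$, and carries a hidden vector $x\in\mathbb R^Y$. Initially $x$ is standard normal. From layer $\ell<L$, the present coordinates move according to the conditional law of $x'$ given $x$ in the marginal of $\mathcal N_\ell$ on the present leaves. The absent coordinates are fresh independent standard normals at each step.

The first action is stored as a guess $b$, with $b=0$ in layer $0$. Later actions have no effect. From layer $L$ the process moves to the absorbing goal state if $bx_{y^*}>0$, and to an absorbing failure state otherwise. The reward is the indicator of the goal state.

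\paragraph{States and candidates.} At each nonterminal step a fresh uniform \emph{nonce} $\nu\in\{1,\dots,M\}$ is drawn. With $\Psi$ the standard normal distribution function, the state is
\[
s=(\ell,b,\nu,u),\qquad u_y=\Psi(x_y)+\kappa_y(\nu)\pmod1\quad(y\in Y).
\]
Given the keys, $s$ determines $x$, so this is an MDP. For every $y\in Y$ define
\[
\phi_y(s)=\big(\ell,\ b,\ \Psi^{-1}((u_y-\kappa_y(\nu))\bmod1)\big),
\]
with the convention $\Psi^{-1}(0)=0$, and let $\phi_y$ fix the two absorbing states. The function $\phi_y$ is determined by $(y,\kappa_y)$, and its name is $y$. The class is $\Phi=\{\phi_y:y\text{ is present}\}$, and $\phi^*=\phi_{y^*}$.

Choose $M$ so large that, with probability at least $1-\zeta$, the nonces in $\cD$ and one further independent nonce are all distinct.

\begin{lemma}\label{lem:instance}
Every instance satisfies parts 1 and 2 of Theorem~\ref{thm:main}.
\end{lemma}

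\begin{proof}
The law of $(\nu,x)$ in each layer does not depend on the policy. Under the behavior policy, the action and (for $\ell\ge1$) the guess are uniform and independent of $(\nu,x)$. Each absorbing state is reached with probability $1/2$. Hence $w^\pi\le4$ for all $\pi$.

Put $z=x_{y^*}$ and, for each other present leaf $y$, put $\xi_y=x_y-\Gamma_\ell(y^*,y)z$. Define $z'$ and $\xi'$ in the next layer in the same way. By construction $\E[\xi_yz]=\E[\xi_y'z']=0$. Since $y^*\to y$, \eqref{eq:cross} gives
\[
\E[\xi_yz']=\E[x_yx'_{y^*}]-\beta\Gamma_\ell(y^*,y)=0,\qquad \E[\xi_y'z]=\E[x_{y^*}x_y']-\beta\Gamma_{\ell+1}(y^*,y)=0.
\]
These variables are jointly Gaussian, so $(z,z')$ is independent of $(\xi,\xi')$. The transition kernel therefore factors, and $z$ and $\xi$ are independent Markov chains. Given $z$, the next value $z'$ is normal with mean $\beta z$ and variance $1-\beta^2$.

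Thus $\phi^*(s)=(\ell,b,z)$ satisfies Definition~\ref{def:exact}(i), with a latent problem that does not depend on $(\lambda,\kappa)$. Under a policy that depends only on $\phi^*$, the variables $\xi$, $\nu$ and the absent coordinates are independent of $(b,z,a)$ in each layer. Their law does not depend on the policy. This gives (ii).
\end{proof}

Let $z_\ell$ be the value of $z$ in layer $\ell$. Define
\[
f(z)=\Pr(z_L>0\mid z_0=z)-\tfrac12,\qquad \adv(\pi)=\E^\pi[a_0f(z_0)]\in[-\tfrac12,\tfrac12].
\]
Then $\E f(z_0)=0$ and $J(\pi)=\gamma^{L+1}(\frac12+\adv(\pi))$. The correlation of $z_0$ and $z_L$ is $\beta^L\ge1/\sqrt2$. By Sheppard's formula, the guess $a_0=\mathrm{sign}(z_0)$ has advantage at least $1/4$. Finally $L+1\le17k^2\le H/2$, so $\gamma^{L+1}\ge1/2$. It therefore suffices, for part 3, to show that
\begin{equation}\label{eq:target}
\E[\adv(\hat\pi)]\le1/8.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:mainproof}

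Let $\omega$ consist of $\lambda$, the dataset, the keys of the present leaves and the learner's coins. All answers are functions of $\omega$. So is $\adv(\hat\pi)$, because in layer $0$ the pair $(\nu,u)$ is uniform and $z_0$ is computed from it with $\kappa_{y^*}$. We change the law of $\omega$ in two steps.

\paragraph{Step 1: filling in the absent coordinates.} Generate the layers, guesses, actions and nonces of the dataset as before. For a transition out of layer $\ell<L$, now draw the hidden pair from $\mathcal N_\ell$ on all of $Y$. For a state in layer $L$, or an initial state, draw the hidden vector with covariance $\Gamma_L$ or $\Gamma_0$ on all of $Y$.

The present coordinates have the same law as before. Suppose that the nonces in $\cD$ are distinct. In both experiments, each observed $u_y$ with $y$ absent is then masked by a uniform key that is used once and is not part of $\omega$. These values are thus independent uniforms, independent of the rest of $\omega$. So the law of $\omega$ changes by at most $\zeta$ in total variation.

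\paragraph{Step 2: removing $y^*$ from the data.} For each sample in layer $L$, decide between goal and failure using the fixed leaf $0^n$ in place of $y^*$. By Lemma~\ref{lem:gauss} and \eqref{eq:sheppard}, this changes each such sample with probability at most $e^{-k/8}$. The law of $\omega$ changes by at most another $\zeta$. Call the result the \emph{ideal experiment}.

\paragraph{Step 3: reduction to the search game.} In the ideal experiment, the dataset, the keys of \emph{all} leaves and the coins are jointly independent of $\lambda$. Condition on them. This fixes $\phi_y$ for every $y\in Y$. Each loss, with the tie-breaking rule, now defines a strict total order on $Y^m$. That order depends on $\lambda$ only through the names in earlier answers. The minimizer over $\Phi^m$ is its first present tuple.

The learner is therefore a deterministic strategy in the search game. Under either condition in part 3, Lemma~\ref{lem:game} shows that $\phi^*$ appears in an answer with probability at most $1/16$. For $T=K=m=1$ the probability is at most $(2/3)^n$, and adding $2\zeta$ proves part 4.

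\paragraph{Step 4: no advantage without $\phi^*$.} Still in the ideal experiment, let $\tilde\pi$ be the learner's output on the class $\Phi\setminus\{\phi^*\}$, with the same data and coins. Then $\tilde\pi=\hat\pi$ unless $\phi^*$ appears in an answer.

The policy $\tilde\pi$ is determined by $\lambda$, $\cD$, the coins and the keys of the leaves other than $y^*$. Given these, $\kappa_{y^*}(\nu)$ is uniform for every nonce $\nu$ that does not occur in $\cD$. At an initial state with such a nonce, $z_0$ is then standard normal and independent of the action of $\tilde\pi$. These states contribute zero to $\E[\adv(\tilde\pi)]$. The other initial states have probability at most $\zeta$, so $\E[\adv(\tilde\pi)]\le\zeta$.

The advantage lies in an interval of length one. Returning to the real experiment, we obtain
\[
\E[\adv(\hat\pi)]\le\zeta+\tfrac1{16}+2\zeta\le\tfrac18.
\]
This is \eqref{eq:target}. \qed

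\subsection{Proof for Trajectory Data (Theorem~\ref{thm:traj})}\label{app:traj}

The condition $1\le N\le e^{k/8}/64$ forces $k\ge34$. We modify the instances as follows. After entering each layer $\ell\in\{1,\dots,L\}$, the process spends $k$ idle steps there before moving on. In an idle step, action $+1$ keeps the present coordinates. Action $-1$ \emph{redraws} them from their centered Gaussian law in layer $\ell$. The guess is kept. The nonce and the absent coordinates are refreshed at every step.

The state and every $\phi_y$ also record the time, and a flag that says whether the last step was a redraw. A nonterminal state pays $0$ if flagged and $1$ otherwise. The goal state pays $1$, the failure state pays $0$, and both lead to an absorbing state with reward $0$. The outcome occurs at time $t_f=L(k+1)+1\le32k^3\le H/2$.

\paragraph{Values.} A redraw loses at least $\gamma^{t_f}$ in discounted reward, which is the whole value of reaching the goal. Couple any policy with the policy that makes the same guess and never redraws. The two runs agree unless a redraw occurs. Hence, for a constant $J_0$,
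\[
J(\pi)\le J_0+\frac{\gamma^{t_f}}H\Big(\frac12+\adv(\pi)\Big),
\]
with equality for policies that never redraw. We take $\pi^*$ to be such a policy. Since $\gamma^{t_f}\ge1/2$, the bound \eqref{eq:target} implies expected suboptimality at least $1/(16H)$.

\paragraph{Coverage and exactness.} Consider the density of the guess and the present coordinates at time $t$, relative to their law under the behavior policy. It is at most $2$ at time $1$. A move between layers does not increase its supremum, and an idle step increases it by at most $2$. The flag and the action contribute a further factor of at most $4$. At terminal states the ratio is at most $4$. Thus $w^\pi\le8t_f\le4H$ for all $\pi$, and $w^{\pi^*}\le8$.

A redraw resamples $z$ and $\xi$ independently. So under a policy that depends only on $\phi^*$, the law of $\xi$ given the history of $\phi^*$ and the actions depends only on the layer. As in Lemma~\ref{lem:instance}, $\phi^*$ is an exact abstraction with a fixed latent problem.

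\paragraph{The ideal experiment.} Except with probability $NL2^{-k}\le\zeta$, every block of $k$ idle steps in every trajectory contains a redraw. Condition on this event and on the actions. The present hidden coordinates in the data then split into independent pieces. There is one pair with the law $\mathcal N_\ell$ for each move from layer $\ell$ to $\ell+1$. The remaining pieces are single vectors with covariance $\Gamma_\ell$. Each piece is restricted to the present leaves, and each vector is repeated while the agent keeps it.

In Step 1 of Appendix~\ref{app:mainproof}, draw these same pieces on all of $Y$. Repeated vectors receive fresh nonces, so the masking argument is unchanged. Steps 2 to 4 apply as written. The conditioning costs one more $\zeta$, and we obtain $\E[\adv(\hat\pi)]\le\frac1{16}+4\zeta\le\frac18$. \qed

\end{document}
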